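\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{Semi-supervised Estimation of Discrete Distributions:\\ Second-Order and Exact Minimax Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A joint probability mass function (pmf) on a $k_x\times k_y$ alphabet is to be estimated from $m$ labeled samples and $n$ unlabeled ones. Erol and Zheng found the leading term of the minimax risk under $l^p_p$ losses with $1\le p\le2$ and under $f$-divergences, for fixed alphabets and $m=o(n)$. We find the first two terms of the $l^p_p$ risk with no condition on $n$. For $p<2$, including the $l_1$ loss, the expansion holds whenever $k_xk_y=o(m)$. For $p=2$ we show that the risk is exactly $(1-1/k_y)/(1+\sqrt m)^2$ once $n$ passes a finite threshold, and that this threshold is asymptotic to $(1+\sqrt2)m^{3/2}/(4(k_y-1))$. For $f$-divergences we obtain the sharp leading term for all $n$ and for growing alphabets.
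\end{abstract}

\section{Introduction}
The minimax risk of estimating a pmf from complete samples is well understood. Trybula \cite{trybula} computed it exactly for the $l_2^2$ loss, and its leading constant is known for the KL divergence, the $l_1$ loss and smooth $f$-divergences \cite{braess,han,kamath}.

Less is known when some samples of a pair $(X,Y)$ lack the label $Y$. Erol, Sula and Zheng \cite{esz} posed this problem with $m$ labeled and $n$ unlabeled samples. They showed that composing univariate estimators is first-order optimal under $l_p^p$ losses with $p\ge2$. Erol and Zheng \cite{ez} treated $1\le p\le2$ and $f$-divergences. Their Theorems 4 and 7 give the risks $(1+o(1))k_x^{1-p/2}C_pm^{-p/2}$ and $(1+o(1))k_xC_f/m$, where $C_p$ and $C_f$ are the univariate constants. Both papers fix the alphabets and assume $m=o(n)$. To our knowledge they remain the sharpest results for this model. Later work studies other kinds of side information \cite{side}, and conditional estimation under KL loss up to constant factors \cite{louati}.

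These formulas do not involve $n$, so they do not tell us what a given number of unlabeled samples is worth. We answer this question at three levels of precision. We give the leading term for every $n$, with explicit constants and growing alphabets. For $l_p^p$ losses we also give the second term. For the $l_2^2$ loss we give the exact risk beyond a sharp threshold of order $m^{3/2}$, past which further unlabeled samples do not lower the minimax risk at all.

Several of our tools are classical. Shrinkage toward the uniform pmf and the matching Dirichlet priors appear in \cite{trybula}. Second-order minimax theory goes back to Levit \cite{levit}. He \cite{he} observed that a rule that is minimax for a fixed sample size need not remain so for a random one. Our normal approximations follow the Fourier method of Esseen \cite{esseen}. None of the proofs relies on the results of \cite{esz,ez}.

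\section{Notations \& Preliminaries}
The alphabets $\mathcal X,\mathcal Y$ have sizes $k_x,k_y\ge2$, and $\Delta_{\mathcal X}$ is the set of pmfs on $\mathcal X$. We observe $m\ge1$ samples from $p_{XY}$ and $n\ge0$ samples from $p_X$, all independent. Minimum and maximum are written $\wedge$ and $\vee$. Asymptotic statements concern an arbitrary sequence of $(m,n,k_x,k_y)$ obeying the stated conditions, so they are uniform. Put
\begin{gather*}
K=k_xk_y,\qquad N=m+n,\qquad \rho=\frac mN,\qquad \ep=\sqrt{\frac Km},\qquad a=\frac\rho K,\qquad b=\frac{1-\rho}{k_y},\\
\nu_X=\frac{\rho(k_x-1)}K,\qquad \nu_Y=1-\frac1{k_y},\qquad \nu=\nu_X+\nu_Y=1-a-b\in[\tfrac12,1].
\end{gather*}
All leading terms will be expressed through
\[
V\triangleq\ep^2\nu=\frac{k_x(k_y-1)}{m}+\frac{k_x-1}{m+n}.
\]

For a cell $i=(x,y)$ we abbreviate $P=p_X(x)$ and $q=p_{Y|X}(y|x)$. Let $S$ count the symbol $x$ among all $N$ samples, let $T$ count it among the labeled samples, and let $M$ count the pair $(x,y)$. Set $\hat P=S/N$ and $\hat q=M/T$, with $\hat q=1/k_y$ if $T=0$. We use the rescaled arrays
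\[
w_i=KPq,\qquad \theta_i=w_i-1,\qquad \hat w_i=K\hat P\hat q,\qquad \xi_i=(\hat w_i-w_i)/\ep .
\]
For an array $u$, let $\av u$ be its average over all cells, let $\bar u_i$ be its average over the row $\{x\}\times\mathcal Y$ containing $i$, and let $\|u\|^2=\av{u^2}$. Scalar functions act on arrays cell by cell. The leading part of $\xi_i$ will have variance
\begin{equation}\label{eq:nui}
\nu_i\triangleq K\big[Pq(1-q)+\rho q^2P(1-P)\big]=w_i-aw_i^2-b\,w_i^2/\bar w_i\le w_i ,
\end{equation}
which is read as $0$ when $P=0$. It equals $\nu$ at the uniform pmf.

\subsection{$l_p^p$ losses}
With the infimum taken over pmf-valued estimators, the risk is
\[
R^p_{m,n}\triangleq\inf_{\tilde p}\sup_{p_{XY}}\E\sum_{x,y}|\tilde p(x,y)-p_{XY}(x,y)|^p .
\]
Let $Z$ be standard normal, and let $\mu_p=\E|Z|^p=2^{p/2}\Gamma(\frac{p+1}2)/\sqrt\pi$. For $1\le p\le 2$ define $0<\alpha\le\beta\le1$ and $\kappa$ by
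\[
\alpha^2=(p-1)a+\frac{(2-p)(1-b)^2}{4\nu},\qquad \beta^2=(p-1)(a+b)+\frac{2-p}{4\nu},\qquad \kappa=\frac{p(\alpha\nu_X+\beta\nu_Y)}{\nu}.
\]
The linear map
\[
Au=(\beta-\alpha)(u-\bar u)+\alpha(u-\av u)
\]
multiplies differences between rows by $\alpha$ and differences within rows by $\beta$. It satisfies $\|Au\|\le\|u\|$ and $\max_i|(Au)_i|\le2\max_i|u_i|$.

The $l_2^2$ minimax risk for $m$ samples on $\mathcal Y$ alone is $r_m\triangleq\nu_Y/(1+\sqrt m)^2$ \cite{trybula}. Since $p_X$ may be a point mass, even an estimator that is told $p_X$ has worst-case $l^2_2$ risk at least $r_m$. Also, $R^2_{m,n}$ is nonincreasing in $n$. Hence $R^2_{m,n}=r_m$ if and only if $n\ge n^*$, where
\[
n^*\triangleq\inf\{n: R^2_{m,n}=r_m\}\in[0,\infty].
\]

\subsection{$f$-divergences}
Let $f:[0,\infty)\to\mathbb R$ be convex with $f(1)=0$. We assume that $f''(1)$ exists and is positive, and that $f(t)=O(e^{ct})$ as $t\to\infty$ for every $c>0$. This covers the KL, $\chi^2$, squared Hellinger and Le Cam divergences. Write $D_f(u\|v)=\sum_iv_if(u_i/v_i)$, with the usual limit when $v_i=0$, and
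\[
R^f_{m,n}(\delta)\triangleq\inf_{\tilde p}\ \sup_{p_{XY}:\ \min p_{XY}\ge\delta}\E\, D_f(p_{XY}\|\tilde p).
\]
In \cite{ez} the floor $\delta>0$ is fixed. Here it may tend to zero.

\section{Results}
\subsection{$l_p^p$ loss functions}
\begin{thm}\label{thm:main}
Fix $1\le p<2$. If $K/m\to0$, then, with no condition on $n$,
\begin{equation}\label{eq:main}
R^p_{m,n}=\mu_pK^{1-p}V^{p/2}\big(1-\kappa\ep+o(\ep)\big).
\end{equation}
The same holds for $p=2$ when the alphabets are fixed, $m\to\infty$ and $n=O(m)$.
\end{thm}

For fixed alphabets and $m=o(n)$, the leading term is that of \cite[Theorem 4]{ez}, with $C_p=\mu_pk_y^{1-p}(k_y-1)^{p/2}$. The expansion is attained by the shrinkage estimator \eqref{eq:est} when its parameter $\eta$ tends to zero slowly. The remaining range for $p=2$ has a different answer.

\begin{thm}\label{thm:two}
For fixed alphabets, $m\to\infty$ and $m=o(n)$,
\[
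R^2_{m,n}=\frac{\nu_Y}m+\max_{u\in\Delta_{\mathcal X}}\Big\{\frac{1-\sum_xu_x^2}{k_y(m+n)}-\frac{2\nu_Y}{m^{3/2}}\sum_x\sqrt{u_x}\Big\}+o(m^{-3/2}).
\]
\end{thm}

The first term in braces favors a uniform marginal, and the second favors a point mass. When the second wins, the remainder can be removed entirely.

\begin{thm}\label{thm:exact}
Let $m\to\infty$ and $k_y=o(\sqrt m)$, with $k_x\ge2$ arbitrary. Then
\[
R^2_{m,n}=\frac{1-1/k_y}{(1+\sqrt m)^2}\quad\text{if and only if}\quad n\ge n^*=(1+o(1))\,\frac{1+\sqrt2}{4(k_y-1)}\,m^{3/2}.
\]
\end{thm}

Neither the risk nor the leading term of the threshold depends on $k_x$, which may exceed both sample sizes.

\subsection{$f$-divergences}
\begin{thm}\label{thm:f}
If $m\delta\to\infty$ and $\limsup K\delta<1$, then, with no condition on $n$,
\begin{equation}\label{eq:f}
R^f_{m,n}(\delta)=(1+o(1))\frac{f''(1)}2\Big(\frac{k_x(k_y-1)}m+\frac{k_x-1}{m+n}\Big).
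\end{equation}
For the $\chi^2$ divergence, $f(t)=(t-1)^2$, no floor is needed. We always have $R^f_{m,n}(0)\le(1+2k_x/N)V$, and \eqref{eq:f} holds with $\delta=0$ whenever $K/m\to0$.
\end{thm}

Fixing the alphabets and $\delta<1/K$ and taking $m=o(n)$ recovers the risk in \cite[Theorem 7]{ez}.

\section{Proofs for Theorems}
\subsection{$l_p^p$ loss functions}
Since $\alpha^2\ge(p-1)a+(2-p)/16$, in both cases of Theorem~\ref{thm:main} we have $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$. In its proof and in Lemmas~\ref{lem:lin}--\ref{lem:beta}, the constants $c,C$ depend only on $p$ and $\alpha_0$, and $C_\eta$ may also depend on $\eta$. We write $g(z)=p\,\mathrm{sgn}(z)|z|^{p-1}$, and $\psi$ denotes clipping to $[-\eta,\eta]$. We also put
\[
D=1-\av{(\nu_i/\nu)^{p/2}},\qquad \cB_v=\{i:|\theta_i|\vee|\bar\theta_i|>v\}.
\]
By Lemma~\ref{lem:def}, $0\le D\le1$. The deficit $D$ measures how much easier $p_{XY}$ is than the uniform pmf. We charge all errors from nonuniform cells to it, which keeps the bounds free of the alphabet sizes.

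\begin{IEEEproof}[Proof for Theorem~\ref{thm:main}]
An estimator $\tilde w/K$ has loss $K^{1-p}\ep^p\av{|e|^p}$, where $e=(\tilde w-w)/\ep$. We must therefore show that the minimax value of $\E\av{|e|^p}$ is $\mu_p\nu^{p/2}(1-\kappa\ep+o(\ep))$.

\emph{Upper bound.} Fix a small $\eta>0$, let $s=1-\eta^{1/4}$, and take
\begin{equation}\label{eq:est}
\tilde w=\hat w-s\ep A\psi(\hat w-1).
\end{equation}
Clearly $\av{\tilde w}=1$. If $\hat w_i\le1-\eta$, then $\psi(\hat w-1)$ is minimal at $i$, so $\tilde w_i\ge\hat w_i\ge0$. Otherwise $\tilde w_i\ge1-\eta-2\ep\eta\ge0$. Thus $\tilde w/K$ is a pmf.

Let $t=sA\psi(\theta)$ and $\zeta=(\psi(\theta+\ep\xi)-\psi(\theta))/\ep$. Then $|t_i|\le2\eta$, $|e_i-\xi_i|\le2\eta$, and $\zeta_i$ lies between $0$ and $\xi_i$. With $\xi=L+\ep Q$ as in Lemma~\ref{lem:lin}, we have $e=L-t+\ep(Q-sA\zeta)$. By convexity,
\begin{equation}\label{eq:split}
\E\av{|e|^p}\le\E\av{|L-t|^p}+\ep\,\E\av{g(e)(Q-sA\zeta)}.
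\end{equation}
Call the cells of $\cB_{\eta/2}$ bad and the others good. Lemma~\ref{lem:def} gives $\av{(1+w)\one_{\rm bad}}\le C_\eta D$.

Consider the first term of \eqref{eq:split}. By \eqref{eq:clt}, replacing $L_i$ with $\sqrt{\nu_i}Z$ costs at most $C\ep(\ep+\eta)$ on a good cell and $C\ep(1+w_i)$ on a bad cell. Next we remove the shift $t_i$ using \eqref{eq:shift}. Outside $\cB_{\eta^{1/3}}$ we use its first bound and $\nu_i=\nu+O(\eta^{1/3})$. The other cells form a fraction at most $C\eta^{-2/3}D$, and on them we use $|t_i|^p\le2\eta$. Together with Lemma~\ref{lem:def}, this gives, for small $\eta$,
\begin{align}
\frac{\E\av{|\sqrt{\nu_i}Z-t_i|^p}}{\mu_p\nu^{p/2}}
&\le1-D+(1+C\eta^{1/3})\frac p{2\nu}\|t\|^2+C\eta^{1/3}D\nonumber\\
&\le1-(1-s^2-C\eta^{1/3})D\le1-\eta^{1/4}D.\label{eq:first}
\end{align}

For the second term, Lemma~\ref{lem:lin} gives $\E\xi_i^2+\E g(e_i)^2\le C(1+w_i)$ and $\E\|Q-sA\zeta\|^2\le C$. By Cauchy--Schwarz, the bad cells contribute at most $C_\eta\sqrt D$ to $\E\av{g(e)(Q-sA\zeta)}$. On a good cell, $\zeta_i=\xi_i$ unless $|\xi_i|>\eta/(2\ep)$. Since $\E L_i^4\le C$ there,
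\[
\E(\zeta_i-\xi_i)^2\le4\E\big[L_i^2;\,|L_i|>\eta/(4\ep)\big]+4\ep^2\E Q_i^2\le C_\eta\ep^2 .
\]
Hence $\E\|\zeta-\xi\|^2\le C_\eta(\ep^2+D)$, and replacing $A\zeta$ with $A\xi$ costs at most $C_\eta(\ep+\sqrt D)$. We claim that, uniformly over all problem sizes, pmfs and good cells,
\begin{equation}\label{eq:claim}
\E\big[g(e_i)(Q_i-s(A\xi)_i)\big]+\mu_p\nu^{p/2}\kappa\to0\qquad\text{as }(\eta,\ep)\to(0,0).
\end{equation}

To prove this, take any such sequence and put
\[
U_1=\ep(M-qT),\qquad U_2=\ep mq(\hat P-P),\qquad U_3=\ep q(\rho S-T).
\]
Then $L_i=U_1+U_2$. The variables $U_1,U_2$ are uncorrelated, with variances $\nu_Y+O(\eta)$ and $\nu_X+O(\eta)$, and $U_3$ has variance at most $w_i$. Pass to a subsequence on which $\alpha$, $\beta$ and the covariance matrix converge. The vector $(U_1,U_2,U_3)$ is a sum of independent centered terms of size $O(\ep)$, so it has a centered Gaussian limit by Lindeberg's theorem.

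When $T>0$ we have $Q_i=U_1U_3/(\ep^2qT)$. Here $\ep^2qT=w_iT/(mP)\to1$ in probability, because $mP\ge w_i/\ep^2\to\infty$. Also $\av\xi=0$ and $\bar\xi_i=U_2/(k_yq)$ with $k_yq\to1$, so $(A\xi)_i-\beta U_1-\alpha U_2\to0$ in probability. Finally, $\E(e_i-L_i)^2\to0$ and $\E L_i^4\le C$, so $g(e_i)^2$ is uniformly integrable. The other factor in \eqref{eq:claim} has bounded second moment. We may therefore compute the limit of the expectation with Gaussian $U_j$. For these, symmetry gives $\E[g(U_1+U_2)U_1U_3]=0$, and regression on $U_1+U_2$ gives
\[
\E[g(U_1+U_2)(\beta U_1+\alpha U_2)]=\frac{\beta\nu_Y+\alpha\nu_X}{\nu}\,p\mu_p\nu^{p/2}=\mu_p\nu^{p/2}\kappa .
\]
This proves \eqref{eq:claim}.

Collecting the bounds, we obtain for every $p_{XY}$
\[
\frac{\E\av{|e|^p}}{\mu_p\nu^{p/2}}\le1-\kappa\ep+\ep\,o(1)-\eta^{1/4}D+C_\eta\ep(\ep+\sqrt D),
\]
where $o(1)$ refers to $(\eta,\ep)\to(0,0)$. Maximizing over $D$ shows that the last two terms sum to at most $C_\eta\ep^2$. Let $\ep\to0$ and then $\eta\to0$.

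\emph{Lower bound.} Draw $p_X$ from the Dirichlet law with all parameters $\alpha\ep N/k_x$. Independently, draw each $p_{Y|X=x}$ from the Dirichlet law with all parameters $\beta/\ep$. Both values are at least $\alpha_0/\ep$. Fix a cell and define the centered variables
\[
r=k_xP-1,\qquad d=k_yq-1,\qquad
\Delta=\Big(k_x(\hat P-P),\ \frac Km(M-qT),\ k_x\big(\tfrac Tm-P\big)\Big).
\]
Write $O_*(\ep^j)$ for a random variable whose $L^l$ norm is at most $C_l\ep^j$ for every $l$. The standard moment bounds for beta variables, and Rosenthal's inequality given $p_{XY}$, show that $r,d=O_*(\ep^{1/2})$ and $\Delta=O_*(\ep)$. Moreover, $r$ and $d$ are independent, and
\begin{equation}\label{eq:priorvar}
\E r^2=\frac{k_x-1}{\alpha\ep N+1}=\frac{\nu_X\ep}\alpha+O(\ep^2),\qquad
\E d^2=\frac{k_y-1}{k_y\beta/\ep+1}=\frac{\nu_Y\ep}\beta+O(\ep^2).
\end{equation}
Let $\mathcal E$ be the event that $|r|,|d|,|\Delta|$ are all below a sufficiently small constant. Its complement has probability $O(\ep^l)$ for every $l$.

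Under the posterior, $P$ and $q$ are independent beta variables. On $\mathcal E$ their four parameters are at least $c\ep^{-2}$. Let $z_1/k_x$ and $z_2/k_y$ be their means, and put $z_3=k_x(T+k_y\beta/\ep+1)/(m(1+\beta\ep))$. Explicitly,
\[
z_1=1+\frac{r+\Delta_1}{1+\alpha\ep},\qquad
z_2=1+d+\frac{\Delta_2-\beta\ep d}{1+r+\Delta_3+\beta\ep},\qquad
z_3=1+\frac{r+\Delta_3+k_x/m}{1+\beta\ep}.
\]
By Lemma~\ref{lem:beta} and the formula for the beta variance, the posterior expectation of $|e_i|^p$ on $\mathcal E$ is at least $(1-C\ep^2)\mu_p\sigma^p$ for every estimator, where
\[
\sigma^2=\frac{G_Y(z)}{1+\beta\ep}+\frac{G_X(z)}{1+\alpha\ep+1/N},\qquad
G_Y(z)=\frac{z_1^2z_2}{z_3}\Big(1-\frac{z_2}{k_y}\Big),\qquad
G_X(z)=\frac{\rho z_1z_2^2}{k_y}\Big(1-\frac{z_1}{k_x}\Big).
\]
At $(1,1,1)$ these functions equal $\nu_Y$ and $\nu_X$. Their sum $G$ satisfies $G(1+r,1+d,1+r)=\nu_i$. On $\mathcal E$ we have $z=(1+r,1+d,1+r)+\Delta+O_*(\ep^{3/2})$, so Taylor's theorem gives
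\[
\Big(\frac{\sigma^2}\nu\Big)^{p/2}=\Big(\frac{\nu_i}\nu\Big)^{p/2}-\frac{\kappa\ep}2+\frac p{2\nu}\nabla G(1,1,1)\cdot\Delta+O_*(\ep^{3/2}).
\]
Expand the first term by \eqref{eq:taylor}, with $\bar\theta_i=r$ and $\theta_i-\bar\theta_i=d(1+r)$, and integrate over $\mathcal E$. Dropping the restriction to $\mathcal E$ in the resulting polynomial costs $O(\ep^2)$. The linear terms and the cross terms then have mean zero. By \eqref{eq:ident} and \eqref{eq:priorvar},
\[
\E\big[(\sigma^2/\nu)^{p/2};\mathcal E\big]=1-\frac p{2\nu}\big(\alpha^2\E r^2+\beta^2\E d^2\big)-\frac{\kappa\ep}2+O(\ep^{3/2})=1-\kappa\ep+O(\ep^{3/2}).
\]
This holds for every cell, and the Bayes risk bounds the minimax risk from below.
\end{IEEEproof}

\begin{IEEEproof}[Proof for Theorem~\ref{thm:two}]
We first show that, for all $m,n,k_x,k_y$ and every $u\in\Delta_{\mathcal X}$,
\begin{equation}\label{eq:low2}
R^2_{m,n}\ge\frac{1-\sum_xu_x^2}{k_y(1+\sqrt N)^2}+\nu_Y\sum_x\frac{u_x^2}{(1+\sqrt{mu_x})^2}.
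\end{equation}
Recall that after $j$ samples, a Dirichlet prior with mean $v$ and total mass $\Lambda$ leaves expected total posterior variance
\[
\frac{\Lambda(1-\sum_l v_l^2)}{(\Lambda+1)(\Lambda+j)}.
\]
On the support of $u$, give $p_X$ the Dirichlet prior with mean $u$ and mass $\sqrt N$. Independently, give $p_{Y|X=x}$ the symmetric Dirichlet prior with mass $\Lambda_x=\sqrt{mu_x}$. Under the posterior,
\[
\mathrm{Var}(Pq)=(\E q)^2\,\mathrm{Var}(P)+\E[P^2]\,\mathrm{Var}(q).
\]
Sum over the cells and average over the data. Since $\sum_y(\E q)^2\ge1/k_y$, the first terms contribute at least the first term of \eqref{eq:low2}. The second terms in row $x$ contribute
\[
\frac{\nu_Y\Lambda_x}{\Lambda_x+1}\,\E\frac{P^2}{\Lambda_x+T}\ge\frac{\nu_Y\Lambda_x}{\Lambda_x+1}\cdot\frac{u_x^2}{\Lambda_x+mu_x}=\frac{\nu_Yu_x^2}{(1+\Lambda_x)^2},
\]
by Cauchy--Schwarz. This proves \eqref{eq:low2}.

For the upper bound, fix $0<\tau\le1/4$ and $H\ge1$. Define
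\[
\tilde p(x,y)=\hat P\Big[\frac1{k_y}+W\Big(\hat q-\frac1{k_y}\Big)\Big],\qquad
W=\frac{\sqrt T}{\sqrt T+\omega(T/m)},\qquad \omega(v)=1-\tau(1-v).
\]
For $\tau=0$ this would be the composition \cite{esz} based on Trybula's rule. Shrinking slightly less leaves room in the bias for the noise in $\hat P$.

Let $z=\sum_y(p_{Y|X}(y|x)-1/k_y)^2\in[0,\nu_Y]$. Conditioning on all the $X$ values shows that the risk of row $x$ equals
\[
\frac{P(1-P)}{k_yN}+(\nu_Y-z)I_0(P)+zI_1(P),
\]
where
\begin{equation}\label{eq:I}
I_0(P)=\E\frac{\hat P^2\one_{T>0}}{(\sqrt T+\omega(T/m))^2},\qquad I_1(P)=\E(\hat PW-P)^2 .
\end{equation}
By Lemma~\ref{lem:row}, once $m$ and $n/m$ exceed a constant depending only on $\tau$ and $H$,
\begin{equation}\label{eq:up2}
R^2_{m,n}\le r_m+\max_{u\in\Delta_{\mathcal X}}\Big\{\frac{1-\sum_xu_x^2}{k_yN}-\frac{2(1-3\tau)\nu_Y}{m^{3/2}}\sum_x\big[(\sqrt{u_x}-u_x)\wedge Hu_x\big]\Big\}.
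\end{equation}

Now fix the alphabets. In \eqref{eq:low2}, use $(1+v)^{-2}\ge v^{-2}-2v^{-3}$ and $N^{-3/2}=o(m^{-3/2})$. In \eqref{eq:up2}, use $r_m=\nu_Y(m^{-1}-2m^{-3/2})+O(m^{-2})$ and $(\sqrt v-v)\wedge Hv\ge\sqrt v-v-1/H$. Since $\tau$ and $1/H$ can be arbitrarily small, the two bounds give the stated expansion.
\end{IEEEproof}

\begin{IEEEproof}[Proof for Theorem~\ref{thm:exact}]
Let $\gamma=2(\sqrt2-1)$ and $n_0=m^{3/2}/(2\gamma(k_y-1))$. We must show that $n^*/n_0\to1$. By assumption $n_0/m\to\infty$.

Suppose that $R^2_{m,n}=r_m$. Taking $u=(\frac12,\frac12,0,\dots,0)$ in \eqref{eq:low2} gives
\[
\frac1{2k_y(1+\sqrt N)^2}\le\frac{\nu_Y}{(1+\sqrt m)^2}-\frac{\nu_Y}{(\sqrt2+\sqrt m)^2}\le\frac{\gamma\nu_Y}{m^{3/2}} .
\]
Hence $(1+\sqrt N)^2\ge n_0$, so $n\ge(1-o(1))n_0$.

Conversely, fix $\tau$ and let $n\ge n_0/(1-3\tau)$. For large $m$, \eqref{eq:up2} applies with $H=2$, whatever $k_x$ is. Lemma~\ref{lem:simplex} then yields
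\[
R^2_{m,n}\le r_m+\max_u\frac{1-\sum_xu_x^2}{k_y}\Big(\frac1N-\frac{1-3\tau}{n_0}\Big)=r_m .
\]
Since $\tau$ is arbitrary, $n^*\le(1+o(1))n_0$.
\end{IEEEproof}

\subsection{$f$-divergences}
\begin{IEEEproof}[Proof for Theorem~\ref{thm:f}]
Subtracting a multiple of $t-1$ from $f$ does not change $D_f$, so we assume $f'(1)=0$ and $f\ge0$. Put $f^*(u)=uf(1/u)$. An estimator $\tilde w/K$ has loss $\av{wf^*(\tilde w/w)}$. The function $f^*$ is convex, and for $u\ge1/2$,
\begin{equation}\label{eq:fstar}
f^*(u)=\big(\tfrac12f''(1)+h(u)\big)(u-1)^2,
\end{equation}
where $h$ is bounded and $h(u)\to0$ as $u\to1$. Note that $\ep^2\le1/(m\delta)\to0$.

\emph{Upper bound.} Take $\tilde w=(\hat w+\ep^2)/(1+\ep^2)$. Let $\lambda_i=w_i/\ep^2\ge m\delta$ and $u_i=\tilde w_i/w_i$. Then
\[
(1+\ep^2)\sqrt{w_i}\,(u_i-1)/\ep=L_i/\sqrt{w_i}+Q_i/\sqrt{\lambda_i}+\ep(1-w_i)/\sqrt{w_i}.
\]
The last two arrays have $\E\|\cdot\|^2\le C/(m\delta)$. By Lemma~\ref{lem:lin}, the entries of the first have bounded fourth moments, and by \eqref{eq:nui},
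\[
\E\av{L^2/w}=\av{1-aw-bw/\bar w}=\nu .
\]
Also $u_i\to1$ in probability, uniformly in $i$. By \eqref{eq:fstar}, the terms with $u_i\ge1/2$ thus contribute at most $(\frac12f''(1)+o(1))\ep^2\nu$ to the risk.

Each of $S,T,M$ is binomial with mean at least $\lambda_i$. If all three are within $10\%$ of their means, then $u_i>1/2$. Chernoff's bound therefore gives $\mathbb P(u_i<1/2)\le6e^{-c\lambda_i}$. Since always $u_i\ge1/(2\lambda_i)$, the remaining terms contribute at most
\[
\ep^2\av{6\lambda e^{-c\lambda}f(2\lambda)}=o(\ep^2).
\]

\emph{Lower bound.} This part needs only $\ep\to0$ and $\limsup K\delta<1$. We use the van Trees inequality \cite{gill} in the following form. Let a smooth model have a $C^1$ prior density on a box, vanishing on the boundary, and let $\partial$ be the derivative in a fixed direction. Then every estimator of a smooth function $\phi$ of the parameter has Bayes squared error at least $(\E\partial\phi)^2/(\E\mathcal I+\mathcal I_0)$. Here $\mathcal I$ and $\mathcal I_0$ are the Fisher informations of the data and of the prior in that direction.

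Let $\eta=\sqrt\ep$. Draw all $\vartheta_x,\vartheta_{xy}$ independently with density $\eta^{-1}\cos^2(\pi t/(2\eta))$ on $[-\eta,\eta]$, and set
\[
k_xP=1+\vartheta_x-\frac1{k_x}\sum_{x'}\vartheta_{x'},\qquad k_yq=1+\vartheta_{xy}-\frac1{k_y}\sum_{y'}\vartheta_{xy'} .
\]
Then $|w_i-1|\le5\eta$, so the floor is eventually respected. Clipping $\tilde w_i$ to $[1-5\eta,1+5\eta]$ does not increase $f^*(\tilde w_i/w_i)$. After clipping, the loss is at least $(\frac12f''(1)-o(1))\|\tilde w-w\|^2$.

For the cell $i=(x,y)$, take $\partial=(\rho/k_y)\,\partial/\partial\vartheta_x+\partial/\partial\vartheta_{xy}$. Then $\partial w_i=(1+O(\eta))\nu$ and $\mathcal I_0\le2\pi^2/\eta^2$, while
\[
\mathcal I=(1+O(\eta))\Big[\frac{N\rho^2}{k_xk_y^2}\Big(1-\frac1{k_x}\Big)+\frac mK\Big(1-\frac1{k_y}\Big)\Big]=(1+O(\eta))\frac\nu{\ep^2}.
\]
Hence $\E(\tilde w_i-w_i)^2\ge(1-o(1))\ep^2\nu$, which proves \eqref{eq:f}.

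\emph{The $\chi^2$ divergence.} We adapt the add-one calculation of \cite{kamath}, adding two in the marginal:
\[
\tilde p(x,y)=\frac{S+2}{N+2k_x}\cdot\frac{M+1}{T+k_y}.
\]
For $J\sim\mathrm{Bin}(l,v)$, $J'\sim\mathrm{Bin}(l+1,v)$ and any $\phi$, we have
\[
v\,\E\frac{\phi(J+1)}{J+1}=\frac{\E[\phi(J');J'>0]}{l+1}.
\]
Given the $X$ values, this shows that $\sum_yq^2\,\E\frac{T+k_y}{M+1}\le1+\frac{k_y-1}{T+1}$. With $z=(1-(1-P)^{N+2})/(N+2)$, applying the identity twice also gives
\[
P^2\,\E\frac1{S+2}=\frac{P-z}{N+1},\qquad P^2\,\E\frac1{(S+2)(T+1)}\le\frac z{m+1}.
\]
Since $\frac{k_y-1}{m+1}\ge\frac1{N+1}$ and $z\le\frac1{N+2}$, the risk $\E\sum_{x,y}p_{XY}^2/\tilde p-1$ is at most
\[
(N+2k_x)\Big[\frac1{N+1}+\frac{k_x}{N+2}\Big(\frac{k_y-1}{m+1}-\frac1{N+1}\Big)\Big]-1
\le\frac{k_x-1}{N+1}+\frac{N+2k_x}{N+2}\cdot\frac{k_x(k_y-1)}{m+1}.
\]
This is at most $(1+2k_x/N)V$, which matches the lower bound when $K/m\to0$.
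\end{IEEEproof}

\section{Supplementary Results}
\begin{lemma}\label{lem:lin}
For every $p_{XY}$ and every cell, $\xi_i=L_i+\ep Q_i$, where
\[
L_i=\ep(M-qT)+\ep mq(\hat P-P),\qquad Q_i=(\rho S-T)(\hat q-q).
\]
The variable $L_i$ is a sum of independent centered terms bounded by $2\ep$. It has variance $\nu_i$, and $\E L_i^4\le3w_i^2+4\ep^2w_i$. Moreover $\E Q_i^2\le C$.
\end{lemma}
\begin{IEEEproof}
The identity follows from $\xi_i=\ep m(\hat P\hat q-Pq)$ and $T(\hat q-q)=M-qT$. Given the $X$ values, $M-qT$ has mean zero and variance $Tq(1-q)$. This gives the variance of $L_i$, and the fourth moment bound follows from the bound on the summands.

Let $\lambda=mP$. The variable $\rho S-T$ is a sum of independent centered terms bounded by $1$, with variance at most $\lambda$. Its fourth moment is thus at most $3\lambda^2+\lambda$. Given the $X$ values, $\E(\hat q-q)^2\le1/(T\vee1)$. From $(T\vee1)^{-2}\le6/((T+1)(T+2))$ we get $\E(T\vee1)^{-2}\le1\wedge6\lambda^{-2}$. Cauchy--Schwarz now bounds $\E Q_i^2$.
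\end{IEEEproof}

\begin{lemma}\label{lem:def}
There is a constant $\eta_0>0$ such that, for all $p_{XY}$, $0<\eta\le\eta_0$ and $0<v\le1$,
\[
\frac p{2\nu}\|A\psi(\theta)\|^2\le(1+C\eta)D,\qquad \av{(1+w)\one_{\cB_v}}\le Cv^{-2}D .
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:nui}, $(\nu_i/\nu)^{p/2}=F(\theta_i,\bar\theta_i)$, where
\[
F(z)=\nu^{-p/2}\Big[1+z_1-a(1+z_1)^2-b\frac{(1+z_1)^2}{1+z_2}\Big]^{p/2}.
\]
The bracket is concave on $z_2>-1$, so $F$ is concave where the bracket is nonnegative. Rows with $P=0$ are covered by the limit $z_1=z_2\downarrow-1$. Near the origin the third derivatives of $F$ are uniformly bounded, and
\begin{equation}\label{eq:taylor}
F(z)=1+\frac p{2\nu}\big(\ell(z)-B(z,z)\big)+O(|z|^3).
\end{equation}
Here $\ell(z)=(1-2a-b)z_2+(1-2a-2b)(z_1-z_2)$, and $B$ is the symmetric bilinear form with
\[
B(z,z)=az_1^2+b(z_1-z_2)^2+\frac{2-p}{4\nu}\ell(z)^2 .
\]
Since $(1-2a-b)^2=(1-b)^2-4a\nu$ and $(1-2a-2b)^2=1-4(a+b)\nu$,
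\begin{equation}\label{eq:ident}
B(z,z)=\alpha^2z_2^2+\beta^2(z_1-z_2)^2+\mathrm{const}\cdot z_2(z_1-z_2).
\end{equation}
For arrays $u,u'$ of mean zero, it follows that $\av{B((u,\bar u),(u',\bar u'))}=\av{Au\cdot Au'}$.

Put $u=\psi(\theta)-\av{\psi(\theta)}$, $z=(\theta_i,\bar\theta_i)$ and $z'=(u_i,\bar u_i)$, so that $|z'|\le3\eta$. Bounding $F$ by its tangent plane at $z'$ and expanding at the origin gives
\begin{equation}\label{eq:tangent}
F(z)\le1+\frac p{2\nu}\big(\ell(z)-2B(z',z)+B(z',z')\big)+C|z'|^2(|z|+|z'|).
\end{equation}
Let $h(t)=t\psi(t)=t^2\wedge\eta|t|$ and $\Omega=\av{h(\theta)}$. The remainder in \eqref{eq:tangent} is at most $C\eta(|z'|^2+h(\theta_i)+h(\bar\theta_i))$. We have $\av{|z'|^2}\le2\Omega$. Since $h$ lies between the convex function $\int_0^t\psi$ and twice that function, Jensen's inequality gives $\av{h(\bar\theta)}\le2\Omega$. Averaging \eqref{eq:tangent} thus yields
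\[
D\ge\frac p{2\nu}\big(2J-\|A\psi(\theta)\|^2\big)-C\eta\Omega,\qquad J=\av{A\psi(\theta)\cdot A\theta}.
\]

The form $\av{Au\cdot Au'}$ equals $\beta^2-\alpha^2$ times the average covariance within rows, plus $\alpha^2$ times the covariance over all cells. Nondecreasing functions of one variable have nonnegative covariance, and $t$, $\psi(t)$, $t-\psi(t)$ are nondecreasing. Hence $J\ge\|A\psi(\theta)\|^2$ and $J\ge\alpha^2\Omega$. Therefore $D\ge(1-C\eta)\frac p{2\nu}J$, which proves the first claim.

Taking $\eta=\eta_0$ gives $\av{\theta^2\wedge|\theta|}+\av{\bar\theta^2\wedge|\bar\theta|}\le CD$. The second claim follows from Markov's inequality and $1+w_i\le3+|\theta_i|\one_{|\theta_i|>1}$.
\end{IEEEproof}

The next two lemmas are normal approximations. A Berry--Esseen error would be as large as the second term in \eqref{eq:main}, so both use the cancellation of skewness under an even loss. They are proved in the appendix.

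\begin{lemma}\label{lem:clt}
Let $L$ be a sum of independent centered variables bounded by $h$, with variance $\sigma^2>0$. For every $t\in\mathbb R$,
\begin{gather}
\big|\E|L-t|^p-\E|\sigma Z-t|^p\big|\le Ch\sigma^{p-1}\Big(1\wedge\frac{h+|t|}\sigma\Big),\label{eq:clt}\\
\E|\sigma Z-t|^p-\mu_p\sigma^p\le\big(\tfrac p2\mu_p\sigma^{p-2}t^2\big)\wedge|t|^p.\label{eq:shift}
\end{gather}
When $\sigma=0$, the left sides equal $0$ and $|t|^p$.
\end{lemma}

\begin{lemma}\label{lem:beta}
Let $B_1,B_2$ be independent beta variables whose four parameters are at least $h^{-2}$. Put $\sigma^2=(\E B_1)^2\mathrm{Var}B_2+(\E B_2)^2\mathrm{Var}B_1$. Then $\E|B_1B_2-t|^p\ge(1-Ch^2)\mu_p\sigma^p$ for every $t$.
\end{lemma}

An exact result needs a bound with no error at $P=0$ and $P=1$. The next lemma provides one.

\begin{lemma}\label{lem:row}
Fix $0<\tau\le1/4$ and $H\ge1$. If $m$ and $n/m$ are large enough, then the functions in \eqref{eq:I} satisfy, for all $P\in[0,1]$,
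\[
I_0(P)\vee I_1(P)\le\frac P{(1+\sqrt m)^2}-\frac{2(1-3\tau)}{m^{3/2}}\big[(\sqrt P-P)\wedge HP\big].
\]
\end{lemma}
\begin{IEEEproof}
Constants here depend on $\tau$ and $H$. Define $P_0<1/10$ by $1/(10\sqrt{P_0})=2H+2$. The case $P=0$ is trivial.

\emph{Case $P\ge P_0$.} The centered vector $\Delta=(\hat P-P,\,T/m-P)$ satisfies $\E|\Delta|^2\le2(1-P)/m$ and $\E|\Delta|^4\le C(1-P)/m^2$. Suppose that $|\Phi|\le2$ on $[0,1]^2$, and that the first and second derivatives of $\Phi(u,v)$ are $O(\Lambda)$ on $v\ge P_0/2$, where $1/m\le\Lambda\le1$. The first-order Taylor remainder at $(P,P)$ is then at most $C\Lambda|\Delta|^2+C|\Delta|^4$ on the whole square. Hence
\begin{equation}\label{eq:rule}
\E\Phi(\hat P,T/m)=\Phi(P,P)+O\big(\Lambda(1-P)/m\big).
\end{equation}

Put $\Phi_0=P\big(\sqrt m+\omega(P)/\sqrt P\big)^{-2}$. By \eqref{eq:rule} with $\Lambda=1/m$, we have $I_0=\Phi_0+O((1-P)/m^2)$. Next write $\hat PW-P=(\hat P-P)-G$, where $G=\hat P(1-W)$. Apply \eqref{eq:rule} to $G^2$ with $\Lambda=1/m$, and to $(\hat P-P)G$ with $\Lambda=m^{-1/2}$. This gives
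\[
I_1\le\omega(P)^2\Phi_0+C(\rho+m^{-1/2})(1-P)/m\le\Phi_0,
\]
because $1-\omega(P)^2\ge\tau(1-P)$ and $\Phi_0\ge P_0/(2m)$.

Since $\omega(P)/\sqrt P-1=O(1-P)$, the mean value theorem gives
\[
\Phi_0=\frac P{(1+\sqrt m)^2}-\frac{2(\omega(P)\sqrt P-P)}{m^{3/2}}+O\Big(\frac{1-P}{m^2}\Big).
\]
Finally, $\omega(P)\sqrt P-P\ge(1-2\tau)(\sqrt P-P)$ and $1-P\le C(\sqrt P-P)$. For large $m$, replacing $2\tau$ with $3\tau$ absorbs the error terms.

\emph{Case $0<P<P_0$.} Since $(1+\sqrt m)^{-2}\ge m^{-1}-2m^{-3/2}$, it suffices to show that
\begin{equation}\label{eq:small}
mI_j/P\le1-\frac1{10\sqrt{mP_0}},\qquad j=0,1.
\end{equation}
Let $\lambda=mP$. We use $\lambda\E(T+1)^{-1}\le1$, and $(\sqrt T+\omega)^2\ge T+\sqrt T+1$ for $T\ge1$, which holds because $\omega\ge3/4$. As $\omega^2\le\omega$,
\[
(1-W)^2\le\frac{1-\tau}{T+1}+\frac\tau m+\tau\one_{T=0}.
\]
Thus $\lambda\E(1-W)^2\le1-\tau+\tau P+\tau/e\le1-\tau/2$. Applying Minkowski's inequality to $\hat PW-P=(\hat P-P)W-P(1-W)$ gives $mI_1/P\le(\sqrt\rho+\sqrt{1-\tau/2})^2$. This implies \eqref{eq:small} for $j=1$.

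For $j=0$, independence of $T$ and $S-T$ and convexity of the square give $\E[(m\hat P)^2\mid T]\le\rho T^2+(1-\rho)\lambda(\lambda+\rho)$. Therefore
\[
mI_0/P\le\rho+(1-\rho)(1+\rho/\lambda)y,\qquad y=\lambda\,\E\frac{\one_{T>0}}{T+\sqrt T+1}.
\]
If $\lambda\le1$, then $y\le\lambda^2/3$ and $mI_0/P\le\rho+1/3$. If $\lambda\ge1$, Jensen's inequality gives
\[
y\le\lambda\,\E\Big[\frac1{T+1}-\frac1{3(T+1)^{3/2}}\Big]\le1-\frac{\lambda}{3(\lambda+1)^{3/2}}\le1-\frac1{9\sqrt\lambda}.
\]
For $\rho\le1/200$ we then get $mI_0/P\le1-1/(10\sqrt\lambda)$. Since $\lambda\le mP_0$, \eqref{eq:small} follows in both cases.
\end{IEEEproof}

\begin{lemma}\label{lem:simplex}
Let $\gamma=2(\sqrt2-1)$. Every pmf $u$ satisfies
\[
\sum_x\big[(\sqrt{u_x}-u_x)\wedge2u_x\big]\ge\gamma\Big(1-\sum_xu_x^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
The function $\chi(t)=t^{-1/2}-1-\gamma(1-t)$ decreases on $(0,\frac12]$ and vanishes at $\frac12$. The difference of the two sides is at least $\sum_xu_x(\chi(u_x)\wedge1)$. This settles the case where all $u_x\le\frac12$, and a point mass is trivial.

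Otherwise one coordinate is $1-t$ with $0<t<\frac12$, and the others are at most $t$. The sum is then at least $(1-t)\chi(1-t)+t(\chi(t)\wedge1)$. If $\chi(t)\ge1$, this is at least $-\gamma t+t\ge0$. If not, it equals $\sqrt{1+2v}-1-2\gamma v^2$ with $v=\sqrt{t(1-t)}$. That function is concave and vanishes at $v=0$ and $v=\frac12$, so it is nonnegative between them.
\end{IEEEproof}

\section{Conclusion}
For every $n$, the leading term of the semi-supervised risk is governed by the single quantity $k_x(k_y-1)/m+(k_x-1)/(m+n)$. Under $l_p^p$ losses with $1\le p<2$, the optimal second term is obtained by shrinking at one rate between rows and at another within rows. Under the $l_2^2$ loss, about $(1+\sqrt2)m^{3/2}/(4(k_y-1))$ unlabeled samples are necessary and sufficient to do exactly as well, in the minimax sense, as knowing $p_X$. We have not treated second-order terms for $p>2$ or for $f$-divergences, nor general $f$-divergences without a floor.

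\appendices
\section{Omitted Proofs}
\subsection{Proof for Lemma~\ref{lem:clt}}
\begin{IEEEproof}
The case $p=2$ is immediate. Let $p<2$, and rescale so that $\sigma=1$. For a constant $c_p>0$ we have $|z|^p=c_p\int_0^\infty(1-\cos uz)u^{-1-p}\,du$. Hence
\begin{equation}\label{eq:gauss}
\E|Z-t|^p-\mu_p=c_p\int_0^\infty e^{-u^2/2}(1-\cos ut)\,u^{-1-p}\,du .
\end{equation}
Dropping the exponential bounds this by $|t|^p$. Using $1-\cos ut\le u^2t^2/2$ bounds it by $t^2$ times the derivative of $v\mapsto\E|\sqrt vZ|^p$ at $v=1$, which is $p\mu_p/2$. This proves \eqref{eq:shift}.

Let $\varphi$ be the characteristic function of $L$. The difference in \eqref{eq:clt} equals
\[
c_p\int_0^\infty\mathrm{Re}\big[e^{-\mathrm iut}\big(e^{-u^2/2}-\varphi(u)\big)\big]u^{-1-p}\,du .
\]
It is bounded by a constant, since $|e^{-u^2/2}-\varphi(u)|\le u^2\wedge2$. We may therefore assume that $h$ is small. Let $l=c/h$ with $c$ small. For $|u|\le l$, expanding each factor of $\varphi$ gives $\log\varphi(u)=-u^2/2-\mathrm i\kappa_3u^3/6+O(h^2u^4)$, where $\kappa_3=\E L^3$ and $|\kappa_3|\le h$. Thus
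\[
\varphi(u)=e^{-u^2/2}(1-\mathrm i\kappa_3u^3/6)+O\big(h^2(u^4+u^6)e^{-u^2/4}\big).
\]
In the real part, $\kappa_3$ is multiplied by $\sin ut$. The range $u\le l$ therefore contributes at most $C(h(1\wedge|t|)+h^2)$.

For the range $u>l$, we claim that $\int|\varphi|\le C$ over every interval of length $l$. Split $L$ into two independent sums, each of variance at least $1/3$, with characteristic functions $\varphi_1,\varphi_2$. Then $|\varphi|\le|\varphi_1|^2+|\varphi_2|^2$. Each $|\varphi_j|^2$ is a nonnegative characteristic function, and the triangular kernel has a nonnegative Fourier transform. So, for every $u_0$,
\[
\int|\varphi_j(u)|^2\Big(1-\frac{|u-u_0|}l\Big)_+du\le\int|\varphi_j(u)|^2\Big(1-\frac{|u|}l\Big)_+du\le\int_{-l}^le^{-u^2/6}\,du\le C .
\]
This proves the claim. Consequently $\int_l^\infty|\varphi|u^{-1-p}du\le C\sum_{j\ge1}(jl)^{-2}\le Ch^2$. The Gaussian term obeys the same bound, and \eqref{eq:clt} follows.
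\end{IEEEproof}

\subsection{Proof for Lemma~\ref{lem:beta}}
\begin{IEEEproof}
We may assume that $h$ is small. Up to an additive constant, a standardized $\mathrm{Beta}(a_1,a_2)$ variable has the concave log-density
\[
(a_1-1)\log(1+h_1z)+(a_2-1)\log(1-h_2z).
\]
Here $0<h_j\le a_j^{-1/2}\le h$, $a_1h_1=a_2h_2$, and $a_1h_1^2+a_2h_2^2=1-1/(a_1+a_2+1)$. For $|z|\le h^{-1/4}$ the log-density therefore equals $-z^2/2+\chi(z)+O(h^2(z^2+z^4))$, where $\chi$ is an odd cubic polynomial with coefficients $O(h)$. For larger $|z|$, concavity bounds it by $-h^{-1/4}|z|/4$. Exponentiate and normalize, noting that $\chi$ integrates to zero against the normal density. The density is then
\[
(2\pi)^{-1/2}e^{-z^2/2}(1+\chi(z))+R(z),\qquad \int(1+z^2)|R(z)|\,dz\le Ch^2 .
\]

Let $Z_1,Z_2$ be the standardized $B_1,B_2$, with polynomials $\chi_1,\chi_2$. Then
\[
(B_1B_2-\E B_1B_2)/\sigma=U+\lambda_3Z_1Z_2,\qquad U=\lambda_1Z_1+\lambda_2Z_2,
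\]
where $\lambda_1^2+\lambda_2^2=1$ and $0\le\lambda_3\le h$. We must show that $\E|U+\lambda_3Z_1Z_2-t|^p\ge\mu_p-Ch^2$. For $|t|>1$ this follows from Jensen's inequality, since $\mu_p\le1$. For $|t|\le1$, convexity and the density expansion give
\[
\E|U+\lambda_3Z_1Z_2-t|^p\ge\E\big[|U-t|^p+\lambda_3g(U-t)Z_1Z_2\big]\ge\E|Z-t|^p+\Psi(t)-Ch^2 .
\]
Here
\[
\Psi(t)=\E_0\big[|U-t|^p(\chi_1(Z_1)+\chi_2(Z_2))+\lambda_3g(U-t)Z_1Z_2\big],
\]
and under $\E_0$ the variables $Z_1,Z_2$ are independent standard normals. At $t=0$ the integrand is odd, so $\Psi(0)=0$. Translating $(Z_1,Z_2)$ by $t(\lambda_1,\lambda_2)$ moves $t$ into the normal density and the polynomials, which shows that $|\Psi'(t)|\le Ch$. By \eqref{eq:gauss}, or directly when $p=2$, we have $\E|Z-t|^p\ge\mu_p+ct^2$. The lower bound is thus at least $\mu_p+ct^2-Ch|t|-Ch^2\ge\mu_p-Ch^2$.
\end{IEEEproof}

\end{document}
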